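# Optimal Population Size for the Second Largest Eigenvalue of Regular Graphs with Symmetric Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population dynamics estimates the second largest eigenvalue of a sparse random matrix by lowering a trial value until the cavity biases stop shrinking. Susca, Vivo and Kühn found numerically that a population of size $N_P$ describes a finite graph, and proposed that a graph with $N$ nodes has an optimal size $N_P^\star(N)$. We determine this size, with the eigenvalue as figure of merit and with synchronous updates, for weighted random regular graphs of fixed degree. The weights are i.i.d. and symmetric, with a density bounded above and below on $[-1,1]$ and possibly an atom at zero. The answer depends on an exponent $\alpha<2$ of the tree Green function at the spectral edge. If $\alpha>1$, then $N_P^\star=N^{\alpha/(2\alpha-2)+o(1)}$: with high probability, every smaller power of $N$ underestimates the eigenvalue and every larger power overestimates it. If $\alpha\le1$, every power underestimates it. If $\alpha<1$, the algorithm misses the thermodynamic limit even as $N_P\to\infty$.

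## 1. Introduction

The second largest eigenvalue of a graph controls its expansion and the relaxation of dynamics defined on it. For sparse random graphs, the cavity method reduces the extreme eigenpairs to a distributional equation for an inverse variance $\omega$ and a bias $h$ [1, 2, 3]. This equation is solved by population dynamics [4, 5], which represents the unknown law by $N_P$ samples. The eigenvalue is read off as the point at which the biases cease to decay.

The output is usually taken to describe an infinite graph. Susca, Vivo and Kühn [1] observed instead that agreement with matrices of size $N$ first improves and then deteriorates as $N_P$ grows. They called the best size $N_P^\star(N)$, and attributed the effect to loops, which appear at logarithmic depth both in the graph and in the history of the population. They gave no law for $N_P^\star(N)$. We ask how it grows.

Earlier results on finite populations concern other regimes. Olvera-Cravioto [6] proved convergence for a fixed number of sweeps, and uniformly in time for contracting recursions. In Anderson localisation, the estimated mobility edge drifts logarithmically with $N_P$ [7, 8, 9]. That drift is studied numerically and by analogy with Brunet–Derrida fronts [10], and it occurs at a fixed density of states. The second eigenvalue lies in a Lifshitz tail, where the density of states is doubly exponentially small [11, 12] and vanishes with $N$. We know of no earlier result relating $N_P$ to $N$ there.

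We prove that $N_P^\star$ is a power of $N$ strictly larger than one, whenever it is a power at all. The mechanism is resonance, and can be summarised heuristically as follows. Let $\epsilon$ be the probability that the neighbourhood of a node has an eigenvalue near $\lambda$. The spectrum of the graph reaches $\lambda$ when $N\epsilon\approx1$. The population meets $N_P\epsilon$ such neighbourhoods per sweep, and each amplifies a bias by a factor $x$ with probability $x^{-(2-\alpha)}$. A bias of size $x$ later leaves $x^\alpha$ descendants of size one. The biases therefore sustain themselves when

$$(N_P\epsilon)^{1/(2-\alpha)}\approx N_P^{1/\alpha},\qquad\text{that is,}\qquad N_P\approx N^{\alpha/(2\alpha-2)}.$$

Several ingredients come from localisation theory. The pairing of exponents $s$ and $2-s$ goes back to Abou-Chacra, Anderson and Thouless [4]. Fractional moments are due to Aizenman and Molchanov [13]. The condition $\alpha>1$ is the resonant delocalisation criterion of Aizenman and Warzel [14], evaluated at the edge. On the graph side we use a theorem of Mohanty, O'Donnell and Paredes [15].

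Section 2 defines the model and states the theorem. Section 3 studies the cavity recursion near the edge, and Section 4 locates the eigenvalues of the finite graph. Section 5 analyses the algorithm and completes the proof. Section 6 discusses the scope of the result. One estimate on the Lifshitz tail is deferred to the Appendix.

## 2. Formulation of the problem

Fix $d\ge2$ and put $\rho=2\sqrt d$. The bond weight $K$ has a symmetric law on $[-1,1]$. It consists of a density bounded between two positive constants, and possibly an atom at $0$. Let $J_N$ be the adjacency matrix of a uniformly random $(d+1)$-regular graph on $N$ nodes, with i.i.d. weights of this law. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. An atom at $0$ makes the degrees binomial.

The population has $N_P$ members $(\omega_i,h_i)$, all starting at $(\lambda,1)$. In one *sweep*, every member independently draws $d$ uniform indices $i_1,\dots,i_d$ and $d$ fresh weights. All members are then replaced simultaneously by

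$$\omega'=\lambda-\sum_{j=1}^d\frac{K_j^2}{\omega_{i_j}},\qquad h'=\sum_{j=1}^d\frac{K_jh_{i_j}}{\omega_{i_j}}.\tag{1}$$

This is the synchronous form of the update in [1, Section 6]. The orthogonality condition of [1] asks that the average of an odd function of the weights vanish. For symmetric weights it holds identically, and we omit the Gram–Schmidt step that enforces it.

Fix any run length $t_*=t_*(N_P)$ with $\log^2N_P\le t_*\le N_P^{O(1)}$. The output of the algorithm is the largest trial value at which the biases do not shrink:

$$\lambda_P=\sup\Big\{\lambda\in[2,d+1]:\ \mathbb P\big(\max_i|h_i(t_*)|\ge1\big)\ge\tfrac12\Big\},\qquad\sup\emptyset=2.$$

Let $T_r$ be the $d$-ary tree of depth $r$, with root $o$ and i.i.d. weights. We identify a weighted tree with its adjacency matrix. Define

$$\mu(s)=\lim_{r\to\infty}\Big(\mathbb E\sum_{|x|=r}\big|(\rho-T_r)^{-1}_{ox}\big|^s\Big)^{1/r},\qquad\alpha=\inf\{s>0:\mu(s)<1\}.\tag{2}$$

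Lemma 1 shows that the limit exists and that $\alpha<2$. Put

$$\gamma=\frac{\alpha}{2\alpha-2}\quad\text{if }\alpha>1,\qquad\gamma=\infty\quad\text{if }\alpha\le1.$$

We write w.h.p. for "with probability tending to one".

**Theorem.** *For the ensemble and algorithm above, let $N_P=\lceil N^a\rceil$ with $a>0$ fixed.*

1. *If $a<\gamma$, then $\lambda_P<\lambda_2(J_N)$ w.h.p.*
2. *If $a>\gamma$, then $\lambda_P>\lambda_1(J_N)\ge\lambda_2(J_N)$ w.h.p.*
3. *In all cases, $\rho-\lambda_2(J_N)=(\log\log N)^{-2+o(1)}$ w.h.p.*
4. *If $\alpha<1$, then $\limsup_{N_P\to\infty}\lambda_P<\rho$.*

Parts 1 and 2 are what we mean by $N_P^\star=N^{\gamma+o(1)}$. At this resolution $\lambda_1$ and $\lambda_2$ require the same population. Three consequences are worth noting.

- Since $\gamma>1$, a population as large as the graph is always too small.
- Both regimes occur. For uniform weights, (5) below gives $\alpha<1$ when $d\le3$ and $\alpha>1$ when $d\ge17$.
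- For a fixed weight law, (5) gives $\gamma\to1$ as $d\to\infty$.

The last trend is also seen in [1], for a different ensemble and figure of merit. At $N=1000$, the optimal sizes used there are $5000$ for mean degree $6$ and $1500$ for mean degree $12$.

**Conventions.** Constants $C,c>0$ may depend on $d$, the weight law and fixed exponents. The proofs use a large parameter $\ell$ and the scales

$$\eta=\frac1{\log\ell},\qquad m=\lceil e^{\ell^{1/3}}\rceil,\qquad\tau=m^{-2},\qquad n=m^3,\qquad k=\lceil e^{\ell^{2/5}}\rceil.$$

Every fixed power of $n$ is $o(k)$. Except in the proof of part 4, we take $\ell=\log\log N$, so that $k=o(\log N)$.

## 3. Cavity method at the spectral edge

On a tree, signs can be removed by a diagonal conjugation. Hence $\|T\|$ is the top eigenvalue of $T$, and it increases with the moduli of the weights.

For a diagonal matrix $D$, the *cavity functions* of $\lambda-T-D$ are defined by

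$$1/g_y=\lambda-D_{yy}-\sum_{y'\text{ child of }y}K_{y'}^2g_{y'},$$

where $K_{y'}$ is the weight of the edge above $y'$. The matrix is positive definite exactly when all the $g_y$ are positive. In that range they increase with $D$ and the $|K|$, decrease with $\lambda$, and satisfy

$$\big|(\lambda-T-D)^{-1}_{ox}\big|=g_o\prod_{o<y\le x}|K_y|g_y.\tag{3}$$

### 3.1. The exponent $\alpha$

Let $g^{(r)}$ be the root cavity function of $\rho-T_r$. It increases to a limit $g^\infty$. Induction on $r$ gives

$$\frac1\rho\le g^{(r)}\le\frac{r+1}{(r+2)\sqrt d},\qquad0\le g^\infty-g^{(r)}\le\frac1{(r+2)\sqrt d}.\tag{4}$$

The second induction uses $g^\infty-g^{(r)}=g^\infty g^{(r)}\sum_jK_j^2(g_j^\infty-g_j^{(r-1)})$. Let $w_x$ be the product (3) formed with the functions $g^\infty$ of the infinite tree.

**Lemma 1.** *For $|x|=r\ge1$, we have $cr^{-2}w_x\le|(\rho-T_r)^{-1}_{ox}|\le w_x$. The limit (2) exists, and $\mathbb E\sum_{|x|=r}w_x^s\asymp\mu(s)^r$. The function $\mu$ is continuous and strictly decreasing on $(0,\infty)$, and*

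$$d\rho^{-s}\,\mathbb E|K|^s\le\mu(s)\le d^{1-s/2}\,\mathbb E|K|^s.\tag{5}$$

*In particular $\alpha<2$.*

*Proof.* By (4), $g^\infty/g^{(j)}\le1+2/(j+2)$, which gives the first claim.

Cut an edge of weight $K$ on the path to $x$. Then $w_x$ equals $|K|$ times the product of the Green functions of the two independent pieces, divided by $1-K^2gg'$. Here $g,g'\le d^{-1/2}$ are the cavity functions at the ends of the edge, so the divisor lies in $[\frac12,1]$. Reattaching the lower piece changes the Green function of the upper piece by the same divisor.

Thus $W_r=\mathbb E\sum_{|x|=r}w_x^s$ satisfies $W_{r+r'+1}\asymp W_rW_{r'}$, and Fekete's lemma gives $W_r\asymp\mu(s)^r$. Continuity follows from log-convexity. Strict monotonicity and (5) follow from $1/\rho\le g^\infty\le d^{-1/2}$. ∎

We also need a stability bound. Let $T$ have at most $d$ children per node and $\|T\|\le\rho-1/\ell$. The spectral theorem shows that each cavity function of $\lambda'-T$ obeys

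$$g(\lambda')\le(1+C\ell^{-1/2})\,g(\rho)\le\tfrac45\qquad\text{for }\lambda'\ge\rho-2\ell^{-3/2}.\tag{6}$$

### 3.2. The Lifshitz tail

Put $\epsilon(\lambda)=\mathbb P(\|T_m\|\ge\lambda)$. We use the standard IMS localisation formula: if $\sum_j\chi_j^2=1$, then

$$\langle f,Jf\rangle=\sum_j\langle\chi_jf,J\chi_jf\rangle+\sum_{\{x,y\}}J_{xy}f_xf_y\sum_j\big(\chi_j(x)-\chi_j(y)\big)^2.\tag{7}$$

**Lemma 2.** *The norm of a rooted tree with at most $d$ children per node exceeds the largest norm of its subtrees of depth at most $m$ by at most $C\tau$. Consequently $\mathbb P(\|T_r\|\ge\lambda)\le d^{r+1}\epsilon(\lambda-C\tau)$.*

*Proof.* Apply (7) with $\chi_j(x)=\sqrt{2/m}\,\sin(\pi(|x|-j)/m)\,\mathbf 1\{j\le|x|\le j+m\}$, for $j\in\mathbb Z$. ∎

Call an edge *strong* if $|K|\ge1-\eta$. A *cluster* is a connected component of strong edges, and it is *big* if it has at least $k$ edges. A subgraph is *dense* if at least half of its edges are strong.

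A given subgraph with $j$ edges is dense with probability at most $(C\eta)^{j/2}$. A node lies in at most $C^j$ connected subgraphs with $j$ edges. Hence

$$\mathbb P(\text{a given node lies in a cluster with at least }j\text{ edges})\le(C\eta)^{j/2}.\tag{8}$$

Let $\mathbb A$ be the unweighted adjacency operator of the infinite $(d+1)$-regular tree, whose norm is $\rho$. Let $\mathcal U_r$ be the Chebyshev polynomial of the second kind. The three-term recurrence gives the classical identity

$$d^{r/2}\,\mathcal U_r(\mathbb A/\rho)_{xy}=\mathbf 1\{\operatorname{dist}(x,y)\in\{r,r-2,\dots\}\}.\tag{9}$$

On $[-1,1]$ we have $|\mathcal U_r'|\le Cr^3$.

Given a weighted $(d+1)$-regular graph $J$, let $J^\pm$ be obtained by replacing each weight $K_e$ by an independent sign of mean $K_e$.

**Lemma 3.** *Suppose the clusters of $J$ are finite trees and $\mathbb E(\|J^\pm\|^2\mid J)\le z^2$, where $\rho\le z\le2\rho$. If $f$ vanishes on all clusters with at least $j\ge2$ edges, then*

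$$\langle f,Jf\rangle\le\big(z-c\eta/\log^2j\big)\|f\|^2.$$

*Proof.* We have $\mathbb E((J^\pm)^2\mid J)=J^2+V$, where $V$ is diagonal and $V_{xx}=\sum_{e\ni x}(1-K_e^2)$. Therefore

$$V\preceq z^2-J^2\preceq2z(z-J).$$

Put $\mathcal E(f)=\langle f,(z-J)f\rangle$, a nonnegative form. Write $f=f'+f''$, where $f'$ is the restriction of $f$ to the nodes all of whose edges are strong. Then $\|f''\|^2\le C\mathcal E(f)/\eta$, and so

$$\mathcal E(f')\le2\mathcal E(f)+2\mathcal E(f'')\le C\mathcal E(f)/\eta.$$

The support of $f'$ induces a forest whose trees have at most $j$ nodes. It remains to show that such a tree has norm at most $\rho-c/\log^2j$.

Embed it in the infinite tree, let $\varphi\ge0$ be a unit vector supported on it, and take $r=\lceil2\log_dj\rceil$. By (9),

$$1\ge d^{-r/2}\|\varphi\|_1^2\ge\langle\varphi,\mathcal U_r(\mathbb A/\rho)\varphi\rangle\ge r+1-Cr^3\big(1-\langle\varphi,\mathbb A\varphi\rangle/\rho\big).$$

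Thus $\langle\varphi,\mathbb A\varphi\rangle\le\rho-c/r^2$. ∎

A finite tree, extended by zero weights to the infinite regular tree, satisfies the hypothesis with $z=\rho$. Taking $j=k$ and using (8), we get

$$\mathbb P\big(\|T_{2n}\|>\rho-1/\ell\big)\le e^{-n^2}.\tag{10}$$

The variable $\|T_m\|$ is homogeneous in the weights, so it has no atom in $(0,\infty)$. For fixed $b>0$ we may therefore choose $E_b$ with $\epsilon(E_b)=N^{-b}$.

**Lemma 4.** *For fixed $0<b<b'$ and large $N$,*

$$c\eta\ell^{-2}\le\rho-E_b\le C\ell^{-2},\qquad E_{b'}-E_b\ge m^{-3/2}.$$

The proof is in the Appendix. Since $\tau\ll m^{-3/2}$, an error $O(\tau)$ in energy is absorbed by any fixed change of $b$.

## 4. Random regular graphs

We use the following result [15, Theorem 3.1]. Suppose that, in a $(d+1)$-regular graph on $N$ nodes, every ball of radius $r\gg(\log\log N)^2$ contains at most one cycle. Then a uniformly random signing of its adjacency matrix has norm at most $\rho\,(1+O((\log\log N)^4/r^2))$, except with probability at most $N^{-100}$.

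A random regular graph satisfies this hypothesis with $r=c\log N$, except with probability $N^{-c}$ [16]. By symmetry of the weights, the signs of $J_N^\pm$ are uniform. Markov's inequality then gives, w.h.p.,

$$\mathbb E\big(\|J_N^\pm\|^2\mid J_N\big)\le(\rho+2/\log N)^2.\tag{11}$$

**Proposition 5.** *For fixed $0<b<1<b'$, w.h.p. $E_b\le\lambda_2(J_N)\le\lambda_1(J_N)\le E_{b'}$.*

*Proof.* The expected number of nodes on cycles of length at most $j$ is at most $C^j$. For $j\le\log N$ this is the usual first-moment bound, and for larger $j$ it is trivial.

*Lower bound.* W.h.p. the graph contains $N^{1-o(1)}$ disjoint, pairwise non-adjacent, induced copies of $T_m$. Their weights are independent, so w.h.p. two of them have norm at least $E_b$. Interlacing gives $\lambda_2\ge E_b$.

*Upper bound.* The expected number of connected subgraphs with $j$ edges that contain a cycle is at most $C^j$. Since $\eta\to0$, w.h.p. no connected subgraph containing a cycle is dense. In particular, all clusters are trees.

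Let $H$ be the set of nodes of big clusters, and $H^m$ its $m$-neighbourhood. We claim that $H^m$ induces a forest. Join each node of $H^m\setminus H$ to one neighbour closer to $H$. Together with the clusters, this gives a spanning forest of $H^m$ with one tree per big cluster.

A cycle in $H^m$ would yield a cyclic chain of $q\ge1$ distinct such trees, linked by $q$ further edges. Take the $q$ clusters, these edges, and the paths from their ends to the clusters. This subgraph is connected and contains a cycle. It is dense, since $q(2m+1)\le qk$. This contradiction proves the claim.

The expected number of nodes whose $m$-ball is not a tree is at most $C^m$. By (8), w.h.p. none of them lies in $H^m$.

Fix $b''\in(1,b')$. Each node whose $m$-ball is a tree is the root of $d+1$ copies of $T_m$. By a union bound, w.h.p. all these copies have norm less than $E_{b''}$. Root each component of $H^m$ at a leaf. Lemma 2 bounds the norm of $J_N$ restricted to $H^m$ by $E_{b''}+C\tau$.

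Outside $H$, Lemma 3 and (11) bound the quadratic form by $\rho-1/\ell$. Apply (7) with the cosine and the sine of $\frac\pi2\min(1,\operatorname{dist}(x,H)/m)$. By Lemma 4,

$$\lambda_1\le\max(\rho-1/\ell,\,E_{b''})+C\tau\le E_{b'}.\qquad∎$$

## 5. Population dynamics

Write $M=N_P$, $g=1/\omega$ and $u=h/\omega$. The update (1) becomes

$$g'=\Big(\lambda-\sum_jK_j^2g_{i_j}\Big)^{-1},\qquad u'=g'\sum_jK_ju_{i_j}.$$

Throughout this section,

$$\rho-\ell^{-3/2}\le\lambda\le d+1,\qquad e^{n^2}=M^{o(1)},$$

and $\xi\in(0,1/10)$ is fixed. An event is *overwhelming* if it fails with probability $O(M^{-A})$ for every $A$, uniformly in $\lambda$. We intersect polynomially many such events without comment. The history up to time $t$ is denoted by $\mathcal F_t$.

### 5.1. Ancestries and loops

A *block* of depth $r$ over time $t$ is a copy of $T_r$ whose leaves are labelled by i.i.d. uniform members of generation $t$. Running the update from the leaves gives values at the root, with

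$$u_o=\sum_{|x|=r}L_xu_x.$$

Here $L_x$ is the product, over the edges of the path to $x$, of the weight times the value of $g$ at the upper end.

The ancestry of a member of generation $t+r$ unrolls into a labelled tree of the same shape. Call it *simple* if its internal nodes are distinct members. This fails with probability at most $d^{2r}/M$. Given the identities of its internal nodes, a simple ancestry is distributed as a block.

**Lemma 6.** *Let $r\le2n$. Let $F$ be an $\mathcal F_t$-measurable function of labelled weighted trees, with values in $[0,1]$ and mean $q$ on a block. Given $\mathcal F_t$, it is overwhelming that the sum of $F$ over the $M$ ancestries lies between $qM/2-M^\xi$ and $2qM+M^\xi$.*

*Proof.* Let $X$ count either the non-simple ancestries, or those having one prescribed member as an internal node. Draw $j=\lceil M^{\xi/3}\rceil$ members of generation $t+r$ independently and uniformly. Reveal the internal nodes of their ancestries one at a time.

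Whatever has been seen, the next ancestry meets an already revealed member, or the prescribed one, with probability at most $2jd^{2r}/M$. Thus $\mathbb EX^j\le(2jd^{2r})^j$. It is therefore overwhelming that all these counts are at most $6jd^{2r}$.

Condition on the internal nodes. Greedy colouring splits the $M'\ge0.9M$ simple ancestries into $\chi\le M^{\xi/2}$ classes, each consisting of independent blocks. Let $S$ be the sum of $F$ over all simple ancestries. As in [17], Hölder's inequality gives

$$\mathbb Ee^{\pm S/\chi}\le\exp\big(qM'(e^{\pm1}-1)/\chi\big).$$

Markov's inequality gives both bounds, since the non-simple ancestries contribute at most $M^{\xi/2}$. ∎

We next record what the density of the weights provides. For every real $y$, the law of $K^2y$ has density at most $C/v_0$ outside $[-v_0,v_0]$. For $0\le\sigma<1$, this implies

$$\mathbb E\big[|1-K^2y|^{-\sigma};\,|1-K^2y|\le v\big]\le Cv^{1-\sigma}\qquad(v\le\tfrac12).\tag{12}$$

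It also implies $\mathbb P(|\omega'|\le v)\le Cv$ for $v\le1$, whatever the inputs, because on that event some term $K_j^2|g_{i_j}|$ is at least $1/d$. Hence $\mathbb E|g'|^\sigma\le C$.

Now integrate along a path, starting from the latest generation. For every ancestry of depth $r$, simple or not,

$$\mathbb E\big(|L_x|^\sigma\mid\mathcal G_x\big)\le C^r.\tag{13}$$

Here $\mathcal G_x$ is generated by $\mathcal F_t$, all the indices, and all the weights except the $dr$ drawn by the members on the path to $x$.

### 5.2. Resonances

Consider times $t$ that are multiples of $n$. Attach to each member its unrolled weighted ancestry $T$ of depth $n$, which is a single node when $t=0$. The member is *good* if

$$\|T\|\le\lambda-\tau\qquad\text{and}\qquad\big|g-(\lambda-T)^{-1}_{oo}\big|\le\tau/(2d).$$

Otherwise it is *bad*. Good members have $0<g\le2/\tau$. At time $0$ all members are good.

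Write $\mathbb P_t$ and $\mathbb E_t$ for the law of a block of depth $n$ over time $t$. Let $T^+$ be the block with the tree of each label attached at its leaf. For a leaf $x$ with parent $p$, let $T_x^+$ be $T^+$ with $x$ and its descendants removed. Define

$$\Gamma_x=\big|(\lambda-\tau/2-T_x^+)^{-1}_{op}\big|\quad\text{if }\|T_x^+\|\le\lambda-\tau,\qquad\Gamma_x=0\quad\text{otherwise}.$$

This variable is independent of $K_x$ and of the label of $x$. The Neumann series gives $\Gamma_x\le C\tau^{-1}e^{-c\tau n}\le e^{-cm}$.

On the internal nodes of the block, let $G=(\lambda-T_{n-1}-D)^{-1}$. Here $D_{yy}$ is the sum of $K^2g$ over the leaves adjacent to $y$, with $x$ omitted. Restoring $x$ is a rank-one perturbation, which gives

$$L_x=\frac{K_xG_{op}}{Q},\qquad g_o=G_{oo}+\frac{G_{op}^2}{G_{pp}}\Big(\frac1Q-1\Big),\qquad Q=1-K_x^2g_xG_{pp}.\tag{14}$$

Suppose that the other leaves are good and $\|T_x^+\|\le\lambda-\tau$. By Schur's formula, $G$ is a submatrix of $(\lambda-T_x^+-D')^{-1}$, where $D'$ is diagonal, supported at depth $n-1$, and $\|D'\|\le\tau/2$. Hence $|G_{op}|\le\Gamma_x$ and $G_{pp}\ge c$.

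If moreover $\|T^+\|\le\lambda-\tau$, the Neumann series shows that $G_{oo}$ is within $e^{-cm}$ of the value $(\lambda-T)^{-1}_{oo}$ against which the root is tested. This has two consequences.

**(R1)** *If all leaves are good and $\|T^+\|\le\lambda-\tau$, then the root is good and $|L_x|\le C\Gamma_x/\tau$.*

Indeed, the same representation holds with $x$ restored. The $pp$ entry is then $G_{pp}/Q$, and it lies in $(0,2/\tau]$.

**(R2)** *If the leaves other than $x$ are good and $0\le\sigma<1$, then, averaging over $K_x$ alone,*

$$\mathbb E\big[|L_x|^\sigma;\ \|T^+\|\le\lambda-\tau,\ \text{root bad}\big]\le C\Gamma_x^{2-\sigma}/\tau.$$

Indeed, by (14) a bad root requires $|Q|\le CG_{op}^2/\tau$, and (12) applies.

Put $\epsilon_*=\mathbb P(\|T_{2n}\|\ge\lambda-2\tau)+M^{\xi-1}$. By (10), $\epsilon_*\le2e^{-n^2}$.

**Lemma 7.** *Fix $s\in(\alpha,2]$. It is overwhelming that, at every multiple $t\le t_*$ of $n$:*

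- *(a) $\sum_x\mathbb E_t\Gamma_x^s\le e^{-cn}$;*
- *(b) $\mathbb P_t(\|T^+\|>\rho-1/\ell)\le5e^{-n^2}$;*
- *(c) the fraction $\phi_t$ of bad members is at most $6\epsilon_*$.*

*Proof.* Let $F\in[0,1]$ be a function of weighted trees of depth $2n$, and let $t\ge n$. Apply Lemma 6 to generation $t+n$, once from time $t$ and once from time $t-n$. Comparing the two bounds gives

$$\mathbb E_tF(T^+)\le4\,\mathbb EF(T_{2n})+4M^{\xi-1}.$$

Together with (10), this proves (b).

For a tree with independent weights, (3) and (6) give $\Gamma_x\le(1+C\ell^{-1/2})^nw_p$, except on the event in (10). Since $\mu(s)<1$, Lemma 1 gives (a) for that tree. The choice $F=d^{-n}\sum_x\Gamma_x^s$ transfers it to $\mathbb E_t$. At $t=0$, the tree $T^+$ already has independent weights.

For (c), Lemma 6 shows that at most $2\epsilon_*M$ members of generation $t+n$ have $\|T^+\|>\lambda-\tau$. By (R1), and (R2) with $\sigma=0$, a block has $\|T^+\|\le\lambda-\tau$ and a bad root with probability at most

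$$d^{2n}\phi_t^2+C\tau^{-1}\phi_t\sum_x\mathbb E_t\Gamma_x^2.$$

If $\phi_t\le6\epsilon_*$, this is at most $\phi_t/4$. Lemma 6 then gives $\phi_{t+n}\le3\epsilon_*+\phi_t/2$, and (c) follows by induction. ∎

### 5.3. Small populations: the biases shrink

We measure good members in the $s$-norm and bad members in the $\sigma$-quasinorm. The population size enters through the cost of comparing the two.

**Proposition 8.** *Fix $s\in(\alpha,2]$ and $\sigma\in(0,1)$ with $\sigma\le s\le2-\sigma$. If*

$$\epsilon_*M^{1-\sigma/s}\le e^{-n^2/2},\tag{15}$$

*then $\max_i|h_i(t_*)|\le e^{-ct_*}$ w.h.p., uniformly in $\lambda$.*

*Proof.* Put

$$A_t=\Big(\sum_{\rm good}|u_i|^s\Big)^{\sigma/s},\qquad B_t=\sum_{\rm bad}|u_i|^\sigma,\qquad S_t=\sum_i|u_i|^\sigma.$$

Hölder's inequality gives $S_t\le M^{1-\sigma/s}A_t+B_t$. Assume that the conclusions of Lemma 7 hold at time $t$. We split generation $t+n$ into three classes.

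*Class 1: $\|T^+\|>\lambda-\tau$.* Let $Y$ be the sum of $|u|^\sigma$ over this class. Expand back to time $t-n$, using $|u_o|^\sigma\le\sum_x|L_xu_x|^\sigma$.

For the term $x$, enlarge the class to the following event: either the ancestry is not simple, or its norm exceeds $\lambda-\tau$ once the $2nd$ weights drawn on the path to $x$ are set to $1$. This event is $\mathcal G_x$-measurable and independent of the label of $x$.

In a block, those $2nd$ weights all exceed $1-\tau/(d+1)$ in modulus with probability at least $(c\tau)^{2nd}$, independently of the rest. When they do, setting them to $1$ changes the norm by at most $\tau$. The enlarged event therefore has probability at most $d^{4n}/M+(c\tau)^{-2nd}\epsilon_*$. By (13),

$$\mathbb E(Y\mid\mathcal F_{t-n})\le e^{Cn\log n}\epsilon_*S_{t-n}.$$

For $t=0$, the same argument applies with $t-n$ replaced by $0$.

*Class 2: $\|T^+\|\le\lambda-\tau$, the ancestry of depth $n$ is simple, and all its leaves are good.* By (R1), these members are good. Flipping the sign of $K_x$ changes the sign of $L_x$ and leaves the class and the other coefficients unchanged. Since $s\le2$, the average of $|u_o|^s$ over these signs is at most $\sum_x|L_xu_x|^s$. By (R1) and Lemma 7(a),

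$$\mathbb E\Big(\sum_{\text{class 2}}|u|^s\,\Big|\,\mathcal F_t\Big)\le e^{-cn}A_t^{s/\sigma}.$$

*Class 3: the remaining members.* Expand $|u_o|^\sigma$ back to time $t$. First consider the terms $x$ for which the ancestry is not simple, or some other leaf is bad. This event is $\mathcal G_x$-measurable, is independent of the label of $x$, and has probability at most $C^n\epsilon_*$. By (13), these terms contribute at most $C^n\epsilon_*S_t$ in expectation.

In the other terms, $x$ is the only bad leaf. They contribute at most $C^nB_t$ in total, by (13). Their contribution to bad members is at most $e^{-cn}B_t$, by (R2), Lemma 7(a) and $2-\sigma\ge s$.

Concavity and subadditivity of $v\mapsto v^{\sigma/s}$ now give

$$\begin{aligned}\mathbb E(A_{t+n}\mid\mathcal F_t)&\le e^{-cn}A_t+C^nB_t+C^n\epsilon_*S_t+\mathbb E(Y\mid\mathcal F_t),\\ \mathbb E(B_{t+n}\mid\mathcal F_t)&\le e^{-cn}B_t+C^n\epsilon_*S_t+\mathbb E(Y\mid\mathcal F_t).\end{aligned}$$

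Let $\Psi_t$ be the expectation of $A_t+(2C)^nB_t$ on the event that the conclusions of Lemma 7 hold at all earlier multiples of $n$. By (15),

$$\Psi_{t+n}\le e^{-cn}(\Psi_t+\Psi_{t-n}),\qquad\Psi_{-n}:=\Psi_0\le M.$$

Hence $\Psi_t\le Me^{-ct}$. Between multiples of $n$, (13) gives $\mathbb E(S_{t+r}\mid\mathcal F_t)\le C^rS_t$. Finally, $\max_i|h_i(t_*)|\le d\,S_{t_*-1}^{1/\sigma}$. Markov's inequality and $t_*\ge\log^2M$ finish the proof. ∎

### 5.4. Large populations: the biases explode

**Proposition 9.** *Let $\alpha>1$, $\ell\to\infty$ and $\lambda\le\rho$. If $\epsilon(\lambda)\ge M^{-\beta}$ for a fixed $\beta\in(0,2-2/\alpha)$, then $\max_i|h_i(t_*)|\ge e^{ct_*}$ w.h.p.*

*Proof.* The condition on $\beta$ lets us choose $\xi$ so small that

$$\frac{1-\beta-5\xi}{2-\alpha}>\frac1\alpha.\tag{16}$$

Put $I=[0,1]$ and $I'=[2\rho,3\rho]$. We follow a set of *marked* members. The state $(Z,U)$ in $I$ means that $\lceil Z\rceil$ members are marked, each with $|u|\ge U$ and $g\in I$. States in $I'$ are defined likewise.

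Each move below is a lower bound on a block probability, which Lemma 6 converts into a count. All counts will exceed $M^{2\xi}$, so the additive error in that lemma is harmless.

Cancellations cost only a factor $1/2$ in probability. Indeed, one of the two signs of $K_x$ gives $|u_o|\ge|L_xu_x|$, and this sign does not affect any $g$.

*Moves of one sweep.* Since $\mathbb P(|\omega'|\le v)\le Cv$, at all times at least a third of the members have $|g|\le C$. Call an input *weak* if it is such a member or a marked one, and its weight has modulus in $[c_0,2c_0]$. Here $c_0$ is a small constant.

- **Idle.** Let all inputs be weak, the first one marked. This turns any state $(Z,U)$ into $(cZ,cU)$ in $I$.
- **Hold.** Let the first input be a mark in $I'$ and the others weak. An interval of values of $K_1^2$ of length at least $c$, inside $[c,1]$, gives $g'\in I'$. This turns $(Z,U)$ in $I'$ into $(cZ,cU)$ in $I'$.
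- **Merge.** Suppose a fraction $f$ of the population has $g\in I'$. Take the first input among these, tuned as above. Let the other inputs be weak, the second one marked. This turns $(Z,U)$ into $(cfZ,cU)$ in $I'$.

*Launch.* Start from $(M^{1-\xi},U)$ in $I$, at a multiple $t$ of $n$. Consider a block of depth $m+1$. With probability at least $M^{-\beta}/2$, its leaves are good and its internal tree has norm at least $\lambda$. In that case some internal node has $\omega\le0$.

Choose a deepest internal node with $\omega\le1/(3\rho)$. Its children satisfy

$$0<g_j\le2/\tau,\qquad\sum_jg_j\ge\lambda-1/(3\rho).\tag{17}$$

So, for some $r\le m+1$, the children of the root of a block of depth $r$ satisfy (17) with probability at least $M^{-\beta-o(1)}$.

This event does not involve the weights drawn by the root. Given it, $g_o\in I'$ whenever every $K_j^2$ lies between

$$\frac{\lambda-1/(2\rho)}{\sum_ig_i}\qquad\text{and}\qquad\frac{\lambda-1/(3\rho)}{\sum_ig_i}.$$

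That has probability at least $(c\tau)^d$. At time $t+r$, a fraction at least $M^{-\beta-o(1)}$ of the population therefore has $g\in I'$.

Let the marks idle until then, merge, and hold until time $t+n$. We obtain the state $(M^{1-\beta-2\xi},\,M^{-o(1)}U)$ in $I'$.

*Moves of $n$ sweeps.* Let $Z\le M^{1-\xi}$. In a block of depth $n$, let $\mathcal D_x$ be the event that the leaves other than $x$ are good and unmarked, and $\|T_x^+\|\le\rho-1/\ell$. It is independent of $K_x$ and of the label of $x$. By Lemma 7, it fails with probability at most $e^{-n^2/2}$.

On $\mathcal D_x$, monotonicity and (6) give

$$G_{oo},G_{pp}\in\big[1/\rho,\tfrac45\big],\qquad\big|(\rho-T_{n-1})^{-1}_{op}\big|\le|G_{op}|\le(\tfrac45)^n.$$

For $G_{pp}$, reroot $T_x^+$ at $p$, which has only $d$ neighbours there.

Since $\mu(\alpha)=1$, Lemma 1 gives $\sum_x\mathbb E_t[|G_{op}|^\alpha;\mathcal D_x]\ge cn^{-4}$. Values $|G_{op}|\le e^{-Cn}$ contribute negligibly. A dyadic pigeonhole argument then gives an $\mathcal F_t$-measurable $y\in[e^{-Cn},(4/5)^n]$ with

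$$\sum_x\mathbb P_t\big(\mathcal D_x,\ y/2<|G_{op}|\le y\big)\ge n^{-6}y^{-\alpha}.$$

We now require $x$ to be marked. This multiplies each probability by at least $Z/M$ and makes the events disjoint.

- **Climb.** If the marks are in $I'$, then $2\le g_xG_{pp}\le3\rho$. By (14), $g_o\in I'$ on an interval of values $Q\asymp y^2$ whose length is of order $y^2$. The weight $K_x$ realises these values with probability at least $cy^2$, and then $|L_x|\ge c/y$. So $(Z,U)$ becomes $(n^{-7}y^{2-\alpha}Z,\ cU/y)$ in $I'$.
- **Spread.** If the marks are in $I$, take $|K_x|\ge1/2$. Then $Q\in[1/5,1]$, so $g_o\in I$ and $|L_x|\ge y/4$. So $(Z,U)$ becomes $(n^{-7}y^{-\alpha}Z,\ yU/4)$ in $I$.

A climb divides $Z$ by a factor between $e^{cn}$ and $e^{Cn}$, and preserves $ZU^{2-\alpha}$ up to $n^{O(1)}$. A spread multiplies $Z$ by such a factor, and preserves $ZU^\alpha$ up to $n^{O(1)}$. Over $O(\log M/n)$ moves, these losses total $M^{o(1)}$.

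*The cycle.* Start from $(M^{1-\xi},U)$ in $I$. Launch, and climb until $Z$ first falls below $M^{3\xi}$. Idle for $n$ sweeps, and then spread until $Z\ge M^{1-\xi}$. Discard the surplus marks.

This takes $O(\log M)$ sweeps and restores the initial count. The amplitude $U$ has been multiplied by at least

$$M^{\frac{1-\beta-5\xi}{2-\alpha}-\frac{1-4\xi}{\alpha}-o(1)},$$

which exceeds $M^c$ by (16). Within a cycle, $U$ never falls below $M^{-C}$ times its starting value.

At time $0$ we have the state $(M^{1-\xi},1/\lambda)$ in $I$. Repeat the cycle up to the last multiple of $n$ before $t_*$, and then idle. At time $t_*$ some member has $|u|\ge e^{ct_*}$ and $|g|\le3\rho$. Since $h=u/g$, the proposition follows. ∎

### 5.5. The optimal size: proof of the Theorem

*Part 1.* Since $a<\gamma$, there is $s\in(\max(\alpha,1),2)$ with $a(2-2/s)<1$. Put $\sigma=2-s$, so that $1-\sigma/s=2-2/s$. Choose

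$$a(2-2/s)<b_0<b_1<b_2<1,\qquad\xi<2/s-1.$$

For every $\lambda\ge E_{b_1}$, Lemmas 2 and 4 give

$$\epsilon_*\le d^{2n+1}\epsilon(E_{b_1}-C\tau)+M^{\xi-1}\le N^{-b_0+o(1)}+M^{\xi-1}.$$

Thus (15) holds, and Proposition 8 gives $\lambda_P\le E_{b_1}$. By Lemma 4 and Proposition 5, $E_{b_1}<E_{b_2}\le\lambda_2(J_N)$ w.h.p.

*Part 2.* Choose $1<b_1<b_2<a/\gamma$. Proposition 9 applies at $\lambda=E_{b_2}$ with $\beta=b_2/a$. Hence $\lambda_P\ge E_{b_2}>E_{b_1}\ge\lambda_1(J_N)$ w.h.p.

*Part 3.* This follows from Proposition 5 and Lemma 4.

*Part 4.* Take $s=\sigma\in(\alpha,1)$, fix a large $\ell$, and let $M\to\infty$. Sections 5.1–5.3 do not involve $N$, and (15) holds because $\epsilon_*\le2e^{-n^2}$. Proposition 8 gives $\lambda_P\le\rho-\ell^{-3/2}$ for all large $M$. ∎

## 6. Conclusions

For regular graphs with symmetric continuous weights and $\alpha>1$, synchronous population dynamics does describe a finite graph, as proposed in [1]. Measured by the second eigenvalue, that graph has $N_P^{2-2/\alpha+o(1)}$ nodes, far fewer than the population has members. Loops in the update history enter the proof only as error terms. The exponent is set by the balance between rare resonances and the spreading of the biases that they amplify. For $\alpha<1$ the resonances never compensate the decay near the edge, and no population size recovers the limit $2\sqrt d$.

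The theorem does not cover sequential updates, or weights of nonzero mean, for which the Gram–Schmidt step of [1] is needed. We have also not shown that the same size is optimal for the distribution of eigenvector components, which is the figure of merit used in [1].

## Appendix. Proof of Lemma 4

**Position of $E_b$.** Take $r=\lfloor\frac12\log_d\log N\rfloor\le m$. With probability $N^{-o(1)}$, all the weights of $T_r$ exceed $1-r^{-2}$ in modulus. Then

$$\|T_m\|\ge(1-r^{-2})\,\rho\cos\frac{\pi}{r+2}\ge\rho-C\ell^{-2}.$$

Conversely, by (8), $T_m$ has a cluster with at least $\log N$ edges with probability $o(N^{-b})$. Otherwise Lemma 3 gives $\|T_m\|\le\rho-c\eta\ell^{-2}$. This proves the first pair of inequalities.

For the separation, it suffices to show that

$$\epsilon(E_b+m^{-3/2})\ge N^{-b-o(1)}.\tag{18}$$

We do so by finding a few edges whose strengthening raises the norm.

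**The eigenvector occupies a small volume.** Call a cluster *medium* if it has at least $\ell$ edges, and put $R=\lceil\log^5\ell\rceil$. Let $\Omega$ be the union of the medium clusters of $T_m$ that can be reached from a big cluster by hops of length at most $4R$ between medium clusters.

Adding at most one hop per cluster gives a dense forest whose components have at least $k$ edges each. Since $k\gg m$, the tree $T_m$ contains at most $C^j$ forests with $j$ edges and components this large. So the forest has fewer than $\log N$ edges, except with probability $o(N^{-b})$.

With probability at least $N^{-b}/2$, this bound holds and $\lambda':=\|T_m\|\ge E_b$. We work on this event. Lemma 3 and the first part give

$$\ell^{-3}\le\rho-\lambda'\le C\ell^{-2}.$$

Replace the weights by their moduli, and extend them by zero to the infinite regular tree. Call the resulting operator $T$, and let $\psi\ge0$ be a unit eigenvector for $\lambda'$.

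Let $H$ be the set of nodes of all medium clusters. By Lemma 3, the restriction $T_{H^c}$ has norm at most $\rho-c/\log^3\ell$. On $H^c$,

$$\psi=(\lambda'-T_{H^c})^{-1}T(\psi\mathbf 1_H).$$

By the Neumann series, the restriction of $\psi$ to the nodes at distance at least $R$ from $H$ has norm at most $\ell^{-20}$.

Let $O$ be the set of nodes at distance more than $2R$ from $\Omega$. Its outer boundary is at distance at least $2R$ from $H$. Also $\|T_O\|\le\rho-1/\ell$, because $O$ meets no big cluster. Solving the eigenvalue equation on $O$ gives

$$\|\psi\mathbf 1_O\|\le C\ell^{-19},\qquad|O^c|\le d^{3R}\log N.\tag{19}$$

**There is room to raise the weights.** Write $\lambda'=\rho\cos\theta$, so that $c\ell^{-3/2}\le\theta\le C/\ell$. Choose $r\le2\pi/\theta$ with $\mathcal U_r(\cos\theta)\le-1/2$. By (9), $\langle\psi,\mathcal U_r(\mathbb A/\rho)\psi\rangle\ge0$. Hence

$$\tfrac12\le Cr^3\|(\mathbb A-\lambda')\psi\|=Cr^3\|(\mathbb A-T)\psi\|.$$

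Put $q_x=\psi_x^2\sum_{e\ni x}(1-K_e)^2$. Cauchy–Schwarz gives $\sum_xq_x\ge\ell^{-10}$. By (19), at least half of this sum comes from $O^c$.

Keeping the largest terms, we find a set $X$ of at most $j=\lceil m^{-5/4}\log N\rceil$ nodes of $T_m$ with

$$\sum_{x\in X}q_x\ge\tfrac12\ell^{-10}d^{-3R}m^{-5/4}\ge m^{-4/3}.$$

Raise all the weights at $X$ to $1$, and let $W$ be the change in $T$. Since $W$ and $\psi$ have nonnegative entries,

$$\|T+W\|^2\ge\|\lambda'\psi+W\psi\|^2\ge\lambda'^2+m^{-4/3}.$$

**The cost is subpolynomial.** Place $T_m$ inside $T_{m+2}$, rooted at a child of the root, so that all the edges at $X$ belong to $T_{m+2}$. There are at most $e^{Cmj}=N^{o(1)}$ possible sets $X$. For one deterministic $X$, therefore, setting its edges to $1$ produces norm at least $E_b+cm^{-4/3}$ with probability at least $N^{-b-o(1)}$.

This event does not involve the weights at $X$. Those weights all exceed $1-\tau$ in modulus with probability at least $(c\tau)^{(d+1)j}=N^{-o(1)}$. Hence

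$$\mathbb P\big(\|T_{m+2}\|\ge E_b+cm^{-4/3}-C\tau\big)\ge N^{-b-o(1)}.$$

Lemma 2 now gives (18). ∎

## References

[1] V. A. R. Susca, P. Vivo and R. Kühn, Second largest eigenpair statistics for sparse graphs, arXiv:2005.05306.

[2] V. A. R. Susca, P. Vivo and R. Kühn, Top eigenpair statistics for weighted sparse graphs, arXiv:1903.09852.

[3] Y. Kabashima, H. Takahashi and O. Watanabe, Cavity approach to the first eigenvalue problem in a family of symmetric random sparse matrices, arXiv:1001.3935.

[4] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, A selfconsistent theory of localization, *J. Phys. C* **6** (1973) 1734.

[5] M. Mézard and G. Parisi, The Bethe lattice spin glass revisited, *Eur. Phys. J. B* **20** (2001) 217.

[6] M. Olvera-Cravioto, Convergence of the population dynamics algorithm in the Wasserstein metric, arXiv:1705.09747.

[7] C. Monthus and T. Garel, Anderson transition on the Cayley tree as a traveling wave critical point for various probability distributions, arXiv:0811.1422.

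[8] K. S. Tikhonov and A. D. Mirlin, Critical behavior at the localization transition on random regular graphs, *Phys. Rev. B* **99** (2019) 214202.

[9] D. Prado Bandeira, A. Vecchiarelli and M. Tarzia, Anderson localization on the Bethe lattice, arXiv:2606.24671.

[10] É. Brunet and B. Derrida, Shift in the velocity of a front due to a cutoff, *Phys. Rev. E* **56** (1997) 2597.

[11] V. Bapst and G. Semerjian, Lifshitz tails on the Bethe lattice: a combinatorial approach, arXiv:1104.5637.

[12] F. Hoecker-Escuti and C. Schumacher, The Anderson model on the Bethe lattice: Lifshitz tails, preprint (2014).

[13] M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, *Commun. Math. Phys.* **157** (1993) 245.

[14] M. Aizenman and S. Warzel, Resonant delocalization for random Schrödinger operators on tree graphs, *J. Eur. Math. Soc.* **15** (2013) 1167.

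[15] S. Mohanty, R. O'Donnell and P. Paredes, Explicit near-Ramanujan graphs of every degree, arXiv:1909.06988.

[16] C. Bordenave, A new proof of Friedman's second eigenvalue theorem and its extension to random lifts, arXiv:1502.04482.

[17] S. Janson, Large deviations for sums of partly dependent random variables, *Random Struct. Algorithms* **24** (2004) 234.
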